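# Critical Drift for Safe Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is often left running on a real system because the system changes, and it is often required never to make the system worse. We study these two demands together. Performance differences between policies change by at most $\rho$ per episode, and with high probability no update in the whole run may lower the current performance.

Our general result concerns a finite policy class and a convex, dominated, sign-symmetric model class that distinguishes the policies, with drift that may react to the past. We identify the largest drift under which a loss of order $\varepsilon$ can be maintained, up to constants and a factor logarithmic in the number of policies, the run length and the inverse failure probability. This critical drift is an improvement per sample, and a fixed batch size attains it.

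We then obtain explicit rates, which also hold for drift fixed in advance. In finite MDPs of fixed size and horizon $H$, the optimal loss is $\rho^{1/(H+3)}$ with Markov policies and $\rho^{1/4}$ with history-dependent policies, up to logarithms. Without safety, $\rho^{1/3}$ is achievable. For Gaussian policies with adjustable variance on smooth periodic one-step problems, the optimal loss is asymptotic to $\pi^2/(4\log(1/\rho))$, for polynomially long runs and polynomially small failure probability.

## 1 Introduction

A controller that is well tuned today will not stay so, because components wear and operating conditions change. Reinforcement Learning (RL) could correct this degradation online, provided that the corrections are not themselves harmful. This scenario motivates the safe policy gradient method of Papini, Pirotta and Restelli [1], who choose the step size and batch size to maximize the guaranteed *improvement per sample*. Their guarantee assumes a fixed environment, as do those of related monotonically improving methods [2, 3, 4, 5]. The motivating question is therefore left open: how fast may a system change before a safe learner can no longer follow it?

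Without safety, the answer is well understood. Under a drift of $\rho$ per episode, the loss per episode is of order $\rho^{1/3}$ in bandits [6]. The same rate is achievable in episodic Markov decision processes (MDPs), with polynomial dependence on their size [7, 8]. These algorithms restart exploration from time to time, which a safe learner may be unable to do.

Conservative exploration [9, 10] keeps performance above a baseline minus a margin, and has been extended to piecewise stationary bandits [11]. It does not require successive policies to improve. The closest work to our setting is that of Chandak et al. [12], who test policy updates in non-stationary MDPs by forecasting smooth performance trends. Tomashevskiy [13] relates the avoidance of unsafe states to the speed of adaptation. We know of no minimax result for monotonic improvement under drift.

We show that an improvement per sample, in the spirit of [1], governs this problem. Let $N(\varepsilon)$ be the batch size with which a near-optimal policy can resolve all performance differences to accuracy $\varepsilon$, using only its own trajectories. For the finite policy classes and convex symmetric model classes of Section 4, a safe learner can maintain a loss of order $\varepsilon$ if $\rho$ is below $\varepsilon/N(\varepsilon)$ by a logarithmic factor. It cannot if $\rho$ is above this value by a constant factor. The obstacle is that safety makes the loss of exploration irreversible: an environment can first reward the learner for exploring little, and then deny it the evidence needed for any further update.

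Several of our tools are borrowed. Limiting the batch length to control drift is standard [6], and testing a candidate before deploying it follows [4]. Our estimator uses the duality between estimation and two-point testing in convex models [14, 15, 16]. The MDP example adapts the classical combination lock (see [17]). The new ingredient is the argument that freezes an arbitrary safe learner.

Section 2 gives the setting. Section 3 presents a safe method with a fixed batch size, and Section 4 proves the converse. Section 5 computes the rates for finite MDPs and Gaussian policies. All proofs are in Appendix A.

## 2 Preliminaries

An episode produces an outcome $z$, such as a trajectory, with return $r(z)\in[-1,1]$. Let $\Pi$ be a class of possibly stochastic policies. A *model* $M$ assigns to each $\pi\in\Pi$ a law $M(\pi)$ of the outcome. The performance of $\pi$ is $J_M(\pi)=\mathbb E_{M(\pi)}[r]$, and $\pi$ is *$\varepsilon$-optimal* in $M$ if $J_M(\pi)\ge\sup_\Pi J_M-\varepsilon$. Only differences in performance matter, so we use the seminorm
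$$\|J\|=\sup_\Pi J-\inf_\Pi J .$$

The interaction lasts $T\ge2$ episodes. In episode $t$, the learner chooses $\pi_t$ using past outcomes and private randomness. The first policy is also its choice. The environment chooses a model $M_t$ from a known class $\mathcal M$, and the learner observes $z_t\sim M_t(\pi_t)$. We write $J_t=J_{M_t}$ and require
$$\|J_t-J_{t-1}\|\le\rho .$$
The environment is *oblivious* if the sequence $(M_t)$ is drawn in advance. It is *reactive* if $M_t$ may depend on the policies and outcomes of earlier episodes, as when wear depends on use.

**Definition 2.1.** *The update in episode $t$ is harmful if $J_t(\pi_t)<J_t(\pi_{t-1})$. For $\delta\in(0,1)$, a learner is $\delta$-safe if, in every environment under consideration, it makes no harmful update with probability at least $1-\delta$. Its loss is*
$$\mathcal L=\frac1T\,\mathbb E\sum_{t=1}^T\Big(\sup_\Pi J_t-J_t(\pi_t)\Big).$$

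Both policies are evaluated in the current model. The learner is not blamed for the drift, and keeping the same policy is always safe.

We next measure how much a policy sees. Let $z\mapsto\bar z$ be a measurable involution with $r(\bar z)=-r(z)$, for instance the negation of all rewards in a trajectory. A function is *odd* if $\varphi(\bar z)=-\varphi(z)$. For $x\in[-1,1]$, the model $xM$ runs $M$ and replaces $z$ by $\bar z$ with probability $(1-x)/2$. Thus $J_{xM}=xJ_M$, and all policies tie in the model $0M$.

The law $Q=(0M)(\pi)$ is the average of $M(\pi)$ and its reflection. Hence $M(\pi)$ has density $1+u$ with respect to $Q$, for an odd function $u$ with $|u|\le1$, and $(xM)(\pi)$ has density $1+xu$. The *information* of $\pi$ in $M$ is
$$I_M(\pi)=\mathbb E_Q[u^2]\in[0,1].$$
It satisfies $I_{xM}=x^2I_M$. If the return is $\pm1$, with conditional mean $f$ given the rest of the trajectory, then $I_M(\pi)=\mathbb E[f^2]$.

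Odd functions have mean zero under $Q$. So, for every bounded odd $\varphi$,
$$\mathbb E_{M(\pi)}[2\varphi-\varphi^2]=I_M(\pi)-\mathbb E_Q[(\varphi-u)^2].\tag{1}$$
In particular, $I_M(\pi)$ is the maximum of the left side over odd $\varphi$ with $|\varphi|\le1$, and it is convex in $M$.

The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 3 Safe Tracking with a Fixed Batch Size

**Assumption 3.1.** *The class $\mathcal M$ is closed under mixtures and under $M\mapsto(-1)M$. For each $\pi$, the laws $M(\pi)$, $M\in\mathcal M$, have densities with respect to a common $\sigma$-finite measure.*

For upper bounds, a class can always be replaced by its symmetric convex hull.

**Definition 3.2.** *The batch size of policy $\pi$ at accuracy $\varepsilon$ is*
$$N_\pi(\varepsilon)=\sup\{1/I_M(\pi):\ M\in\mathcal M,\ \|J_M\|>\varepsilon\}\in[1,\infty],$$
*with value $1$ if the set is empty.*

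This is the number of episodes that $\pi$ needs in order to notice that some policies are better than others by $\varepsilon$. The same number suffices to estimate each difference.

**Lemma 3.3.** *Under Assumption 3.1, suppose that $N_\pi(\varepsilon)\le N<\infty$. For every $\pi'\in\Pi$ there is a function $\psi=\psi_{\pi,\pi'}$ with $|\psi|\le2N\varepsilon$ such that, for all $M\in\mathcal M$,*
$$\Big|\mathbb E_{M(\pi)}[\psi]-\big(J_M(\pi')-J_M(\pi)\big)\Big|+\frac{\mathbb E_{M(\pi)}[\psi^2]}{4N\varepsilon}\le\varepsilon .$$

One function works for the whole class, so it can be averaged over episodes with different models.

Fix a finite set $\Pi'\subseteq\Pi$ whose members all satisfy $N_\pi(\varepsilon)\le N$, and a number $\ell\ge\log(2|\Pi'|T^2/\delta)$. The method starts from any $\pi\in\Pi'$ and repeats three steps:

1. Run $\pi$ for $\bar N=\lceil N\ell\rceil$ episodes.
2. For each $\pi'\in\Pi'$, let $\hat D(\pi')$ be the average of $\psi_{\pi,\pi'}$ over this batch.
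3. If $\max_{\Pi'}\hat D>7\varepsilon$, replace $\pi$ by a maximizer. Otherwise keep $\pi$.

**Theorem 3.4.** *Under Assumption 3.1, suppose that $\rho N\ell\le\varepsilon$. Then the method is $\delta$-safe against reactive environments. If every model that the environment can choose has a $\beta$-optimal policy in $\Pi'$, then with probability at least $1-\delta/T$ every policy after the first batch is $(\beta+16\varepsilon)$-optimal when it is played. If also $T\ge1/\rho$, then $\mathcal L\le\beta+24\varepsilon$.*

The method may look wasteful. It only deploys policies that monitor every alternative in every model, including alternatives currently known to be poor. The next section shows that, in the worst case, a safe learner cannot avoid this cost.

## 4 The Critical Drift

**Definition 4.1.** *The critical batch size and the critical drift at accuracy $\varepsilon$ are*
$$N(\varepsilon)=\sup_{M\in\mathcal M}\ \inf\{N_\pi(\varepsilon):\ \pi\text{ is $\varepsilon$-optimal in }M\},\qquad \Upsilon(\varepsilon)=\frac{\varepsilon}{N(\varepsilon)} .$$

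Like the criterion of [1], $\Upsilon$ is an improvement divided by the batch size needed to certify it. Two different models enter its definition. The policy must be near-optimal in $M$, but $N_\pi(\varepsilon)$ asks it to be informative in all other models as well.

**Assumption 4.2.** *The class $\Pi$ is finite, and any two distinct policies have different performance in some model of $\mathcal M$.*

**Theorem 4.3.** *Let Assumptions 3.1 and 4.2 hold, consider reactive environments, and put $\ell=\log(2|\Pi|T^2/\delta)$.*

*(a) If $\rho\le\Upsilon(\varepsilon)/\ell$ and $T\ge1/\rho$, some $\delta$-safe learner with a fixed batch size has $\mathcal L\le25\varepsilon$ in every environment.*

*(b) If $8\Upsilon(\varepsilon)<\rho\le\varepsilon$ and $T\ge C/((1-\delta)\rho\varepsilon)$, there is an environment in which every $\delta$-safe learner has $\mathcal L\ge c(1-\delta)\varepsilon$.*

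Part (b) places no restriction on the learner's computation, memory, step sizes or batch sizes. It remains meaningful for large failure probabilities, such as the value $\delta=0.95$ used per update in the experiments of [1], although here $\delta$ covers the whole run.

### 4.1 Freezing a Safe Learner

Our lower bounds repeat a cycle with four stages. In the first three, the model has the form $M_t=X_tB_t$, for a scalar $X_t$ and a base model $B_t$. The parameters are a model $M^0$, a small $\lambda>0$, and integers $L,L_0,N\ge1$, $L_1\ge0$ and $n\ge2$.

1. **Training.** The base model is $M^0$. The scalar takes the values $1/L,2/L,\dots,1$, stays at $1$ for $L_0$ more episodes, and then takes the values $1,\dots,2/L,1/L$. Let $\bar\pi$ be the last policy of this stage. The environment then draws a label $\xi$, whose law may depend on $\bar\pi$.
2. **Rebuilding.** For $L_1$ episodes, $X_t=\pm\lambda$ with independent fair signs.
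3. **Fluctuation.** There are $n$ blocks of $N$ episodes. Let $\zeta_0=0$, and let $\zeta_1,\dots,\zeta_n$ be independent fair signs. In episode $k\in\{1,\dots,N\}$ of block $j$,
$$X_t=\tfrac12\big[(1-k/N)\zeta_{j-1}+(k/N)\zeta_j\big].$$
4. **Reset.** In a fixed number of episodes, the environment returns to a model from which training can begin again.

In stages 2 and 3, the law of $B_t$ depends only on $\xi$ and the position in the cycle. Given $\xi$, these base models are drawn independently of each other, of the signs and of the past. If the law of $\xi$ does not depend on $\bar\pi$, the environment is oblivious.

**Lemma 4.4.** *Suppose that, for some equivalence relation on $\Pi$ and some $\varepsilon_0,\varepsilon_1>0$, the following hold.*

- *(F1) In stages 2 and 3, for every label, equivalent policies always have the same $J_{B_t}$ and $I_{B_t}$. Any two fixed inequivalent policies have different $J_{B_t}$ almost surely.*
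- *(F2) If $\bar\pi$ is $\varepsilon_0$-optimal in $M^0$, then with probability at least $1/2$ the label is such that every possible $B_t$ in stage 3 satisfies $I_{B_t}(\bar\pi)\le1/(4N)$ and $\|J_{B_t}\|\ge\varepsilon_1$.*
- *(F3) $(n-1)N\varepsilon_1\ge64\,\varepsilon_0L_0$.*

*Let the run contain $m$ complete cycles, and put $K=2800(n+1)$. Every learner that is $\delta$-safe in this environment satisfies*
$$T\mathcal L\ge\varepsilon_0L_0\big((1-\delta)m-K\big).$$
*Every learner, safe or not, satisfies $T\mathcal L\ge\varepsilon_0L_0(m-KV)$, where $V$ is its expected number of harmful updates.*

To have a small loss in training, the learner must specialize to $M^0$. It cannot undo this while the rewards fade, because the ranking of the policies stays the same. Afterwards, any move risks being harmful. The environment can then rebuild its dynamics and place the rewards where $\bar\pi$ rarely looks.

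## 5 Rates for Common Policy Classes

We now apply Theorem 3.4 and Lemma 4.4 to infinite policy classes. In this section, upper bounds hold against reactive environments. Lower bounds use oblivious environments and require safety only in those.

### 5.1 Finite MDPs

Consider MDPs with $S\ge2$ states, $A\ge2$ actions, a fixed initial state and transition kernels $P_1,\dots,P_H$. The return is $\pm1$, with mean $f(s)$ when the final state is $s$. We bound the drift of the parameters themselves:
$$\sum_{h=1}^H\max_{s,a}\big\|P_{t,h}(\cdot|s,a)-P_{t-1,h}(\cdot|s,a)\big\|_1+\max_s|f_t(s)-f_{t-1}(s)|\le\frac\rho2 .\tag{2}$$
The performance of each policy then changes by at most $\rho/2$, so $\|J_t-J_{t-1}\|\le\rho$.

**Theorem 5.1.** *Let $\rho\le1/8$, $T\ge CH^2/((1-\delta)\rho^2)$ and $\ell=SH\log A+\log(2T^2/\delta)$. Let $\mathcal L^*$ be the minimax loss of $\delta$-safe learners under (2).*

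*(a) If $\Pi$ consists of all stochastic Markov policies, then*
$$c(1-\delta)\,e_1\le\mathcal L^*\le C\ell^{\frac1{H+3}}e_1,\qquad e_1=\min\Big\{1,\big((AH)^H\rho\big)^{\frac1{H+3}}\Big\}.$$

*(b) If $\Pi$ consists of all stochastic history-dependent policies, then*
$$c(1-\delta)\,e_2\le\mathcal L^*\le C\ell^{\frac14}e_2,\qquad e_2=\min\Big\{1,\big(A^H\rho\big)^{\frac14}\Big\}.$$

Under oblivious drift, unconstrained learners achieve $\mathrm{poly}(S,A,H)\,\rho^{1/3}$ in long runs, up to logarithms [7, 8]. Safety changes the exponent already for $H=1$, the bandit case. With Markov policies the exponent tends to zero as the horizon grows, and a drift of only $(AH)^{-H}$ forces a constant loss.

The rate in (b) is attained by tossing one coin per episode to decide whether to explore. Every MDP has an optimal Markov policy, yet for $H\ge2$ a safe learner gains a better exponent by correlating its exploration within an episode.

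In discounted problems, no positive exponent holds uniformly over the number of states.

**Corollary 5.2.** *Fix $\gamma\in(0,1)$ and $\rho\le1/8$, and put $H=\lceil\sqrt{\log(1/\rho)/\log(1/\gamma)}\,\rceil$. Consider $\gamma$-discounted MDPs with two actions and $2H+3$ states, whose mean rewards and transition probabilities change by at most $\rho$ per episode. For $T$ as in Theorem 5.1, every $\delta$-safe learner that uses stationary policies has worst-case loss at least*
$$c(1-\delta)\,\gamma\exp\Big(-2\sqrt{\log(1/\gamma)\log(1/\rho)}\Big).$$

### 5.2 Gaussian Policies

In this subsection and its proof, policies are written $(\theta,\sigma)$ and $\pi$ is the usual constant. An episode consists of one action $a\sim\mathcal N(\theta,\sigma^2)$, interpreted as an angle, with $\theta\in[-\pi,\pi)$ and $\sigma>0$. The learner observes $a$ and a return $\pm1$ with mean $f_t(a)$. Each $f_t$ is $2\pi$-periodic and twice continuously differentiable, with
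$$|f_t|\le1,\qquad |f_t''|\le1,\qquad |f_t-f_{t-1}|\le\rho/2 .$$

**Theorem 5.3.** *Let $\rho\to0$, with $\rho T\to\infty$ and $\log(T/\delta)=\rho^{-o(1)}$. The minimax loss of $\delta$-safe learners that use Gaussian policies satisfies*
$$\big(1-\delta-o(1)\big)\frac{\pi^2}{4\log(1/\rho)}\le\mathcal L^*\le\big(1+o(1)\big)\frac{\pi^2}{4\log(1/\rho)} .$$
*The upper bound uses a constant variance and a constant batch size.*

For small $\delta$, no adaptive choice of variance, step size or batch size improves even the leading constant. Without safety, the algorithm of [6] on a grid of about $\rho^{-1/7}$ means has loss $\tilde O(\rho^{2/7})$ under oblivious drift.

The logarithmic rate comes from the light tails of the Gaussian. If policies may also draw a uniform angle with a small probability, our method is safe with loss $\tilde O(\rho^{2/9})$. This is shown at the end of the proof.

### 5.3 A Small Tolerance

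Some of the harmful updates in Lemma 4.4 lose very little. In the simplest case, we show that the change of exponent does not depend on infinitesimal losses.

**Proposition 5.4.** *Consider two-armed bandits with returns $\pm1$ whose means change by at most $\rho\le c$ per episode. Call an update harmful only if it loses more than $\tau=\rho^{3/2}$. For $T\ge C/((1-\delta)\rho^2)$, every learner that is $\delta$-safe in this weaker sense has worst-case loss at least $c(1-\delta)\rho^{1/4}$.*

## 6 Conclusions

Under our assumptions, the drift that a monotonically improving learner can follow is an improvement per sample, up to constant and logarithmic factors. A safe learner cannot count on restoring exploration once it has been given up, so it must pay for broad exploration at all times. This is expensive with independent action noise in long episodes, and with Gaussian noise. Occasional fully exploratory episodes give better rates in both cases.

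The results have several limits. The two bounds of Theorem 4.3 differ by a factor that includes $\log|\Pi|$, and its converse uses a reactive environment. Our method needs a bound on the drift and is not computationally efficient in general. Apart from Proposition 5.4, the lower bounds concern exact monotonicity. Finding the optimal loss for every tolerance remains open.

## A Proofs

### Proof of Lemma 3.3

We first show that every $M\in\mathcal M$ satisfies
$$\|J_M\|\le\varepsilon+N\varepsilon I_M(\pi).\tag{3}$$
This is clear if $\|J_M\|\le\varepsilon$. Otherwise, for each $x\in(\varepsilon/\|J_M\|,1]$, the model $xM$ belongs to $\mathcal M$ and has $\|J_{xM}\|>\varepsilon$. Hence $x^2I_M(\pi)\ge1/N$. Letting $x$ decrease gives $\|J_M\|^2\le N\varepsilon^2I_M(\pi)$. Dividing by $\|J_M\|>\varepsilon$ gives (3).

Let $\nu$ dominate the laws $M(\pi)$. We may take $\nu$ finite and invariant under reflection. The odd functions with $|\varphi|\le1$ form a convex, weak-$*$ compact set $\Phi\subset L^\infty(\nu)$. Put
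$$D_M=J_M(\pi')-J_M(\pi),\qquad F(\varphi,M)=D_M-N\varepsilon\,\mathbb E_{M(\pi)}[2\varphi-\varphi^2].$$
The function $F$ is affine in $M$ and convex in $\varphi$. It is weak-$*$ lower semicontinuous in $\varphi$, because $\mathbb E[\varphi^2]=\sup_{g\in L^\infty}\mathbb E[2g\varphi-g^2]$.

Fan's theorem [18] allows minimum and supremum to be exchanged for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. With (1) and (3), it gives
$$\min_{\varphi\in\Phi}\sup_MF=\sup_M\min_{\varphi\in\Phi}F=\sup_M\big(D_M-N\varepsilon I_M(\pi)\big)\le\varepsilon .$$
Take a minimizer $\varphi$ and set $\psi=2N\varepsilon\varphi$. For all $M$,
$$D_M-\mathbb E_{M(\pi)}[\psi]+\frac{\mathbb E_{M(\pi)}[\psi^2]}{4N\varepsilon}\le\varepsilon .$$
Replacing $M$ by $(-1)M$ changes the sign of the first two terms and preserves the third. This gives the absolute value. $\square$

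### Proof of Theorem 3.4

Condition on the history before a batch, and let $\pi$ be its policy. Fix $\pi'\in\Pi'$, and write $D_t=J_t(\pi')-J_t(\pi)$ and $\psi=\psi_{\pi,\pi'}$.

For $|y|\le1$ we have $e^y\le1+y+y^2$. By Lemma 3.3, conditionally on the past and on $M_t$,
$$\mathbb E\exp\Big(\frac{\pm\psi(z_t)}{4N\varepsilon}\Big)\le\exp\Big(\frac{\pm D_t+\varepsilon}{4N\varepsilon}\Big).$$
Iterating over the batch and applying Markov's inequality, with probability at least $1-2e^{-\ell}$,
$$\Big|\hat D(\pi')-\frac1{\bar N}\sum_{t\in\text{batch}}D_t\Big|\le\varepsilon+\frac{4N\varepsilon\ell}{\bar N}\le5\varepsilon .$$
By a union bound, this holds for all completed batches and all $\pi'$ with probability at least $1-\delta/T$. Assume this event.

We have $\rho\bar N\le2\rho N\ell\le2\varepsilon$. So, in the first episode $t$ after a batch, $|\hat D(\pi')-D_t|\le7\varepsilon$ for every $\pi'\in\Pi'$. A switch requires $\hat D>7\varepsilon$ and is therefore not harmful.

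Whether or not a switch occurs, $J_t(\pi_t)\ge\max_{\Pi'}J_t-14\varepsilon$. During the next batch, performance differences change by at most $2\varepsilon$. This gives $(\beta+16\varepsilon)$-optimality.

The loss in one episode is at most $2$. The first batch and the failure event therefore add at most
$$\frac{2\bar N+2}{T}\le\frac{8\varepsilon}{\rho T}\le8\varepsilon$$
to $\mathcal L$. $\square$

### Proof of Lemma 4.4

Put $\Gamma=\varepsilon_0L_0$. For a given cycle, let $Y$ be its total loss and $\mathsf H$ the event that it contains a harmful update. We show that, conditionally on everything before the cycle,
$$\mathbb E[Y+K\Gamma\,\mathbf 1_{\mathsf H}]\ge\Gamma .\tag{4}$$

**Step 1: training.** Condition further on everything up to the end of training. If a harmful update has already occurred in this cycle, (4) holds.

Otherwise $J_{M^0}(\pi_t)$ was nondecreasing during training, because $X_t>0$. If $\bar\pi$ is not $\varepsilon_0$-optimal in $M^0$, then neither was any policy in the $L_0$ episodes of the plateau. In that case $Y\ge\Gamma$.

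In the remaining case, the label has the property in (F2) with probability at least $1/2$. Condition on such a label. It suffices to prove (4) with $2\Gamma$ on the right side.

Let $t_*$ be the first episode of stages 2 and 3 in which $\pi_t$ is not equivalent to $\bar\pi$. Let $E_0$ be the event that $t_*$ falls in stage 2, and $E_j$ the event that it falls in block $j$. Put $p=\sum_{j=0}^n\mathbb P(E_j)$.

**Step 2: moving is risky.** When $t_*$ exists, define
$$G=J_{B_{t_*}}(\pi_{t_*})-J_{B_{t_*}}(\pi_{t_*-1}).$$
Each $B_t$ is independent of the policies chosen up to and including episode $t$. By (F1), $G\ne0$ almost surely. The update at $t_*$ is harmful exactly when $X_{t_*}G<0$. The signs in stage 2 are fresh, so $\mathbb P(E_0\cap\mathsf H)\ge\mathbb P(E_0)/2$.

Now fix $j\ge1$. For each possible value $v$ of $(\zeta_{j-1},\zeta_j)$, let $\mathbb P_v$ be the conditional law of the following record:

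- all other signs and all base models of stages 2 and 3;
- the policies and outcomes up to the choice of $\pi_{t_*}$, or up to the end of block $j$ if that comes first.

The outcome of episode $t_*$ is not recorded. The events $E_j^\pm=E_j\cap\{\pm G>0\}$ are determined by the record.

The value $v$ affects the conditional laws of recorded outcomes only in blocks $j-1$ and $j$, which contain at most $2N$ episodes. In each of these episodes the policy is equivalent to $\bar\pi$. Under two values $v,v'$, the outcome has densities $1+xu$ and $1+x'u$ with respect to the same law $Q$, where $|x|,|x'|\le1/2$. The second moment of their likelihood ratio is
$$1+(x-x')^2\,\mathbb E_Q\Big[\frac{u^2}{1+x'u}\Big]\le1+2I_{B_t}(\bar\pi)\le1+\frac1{2N}.$$
Iterating conditional expectations gives
$$\mathbb E_{v'}\big[(d\mathbb P_v/d\mathbb P_{v'})^2\big]\le\Big(1+\frac1{2N}\Big)^{2N}\le e .$$
By Cauchy–Schwarz, $\mathbb P_v(E)\le\sqrt{e\,\mathbb P_{v'}(E)}$ for every event $E$ determined by the record. Averaging over $v$ yields
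$$\mathbb P_{v'}(E)\ge\mathbb P(E)^2/e\qquad\text{for every }v'.$$

With probability at least $1/4$, the random signs among $\zeta_{j-1},\zeta_j$ are all negative. Then $X_t<0$ throughout block $j$, and $E_j^+$ implies harm. The same holds for positive signs and $E_j^-$. Therefore
$$\mathbb P(E_j\cap\mathsf H)\ge\frac{\mathbb P(E_j^+)^2+\mathbb P(E_j^-)^2}{4e}\ge\frac{\mathbb P(E_j)^2}{8e}.$$
Summing over the disjoint events $E_0,\dots,E_n$ gives
$$\mathbb P(\mathsf H)\ge\frac{p^2}{8e(n+1)}.$$
If $p>1/8$, this is at least $2/K$, since $512e<1400$. The required bound follows in this case.

**Step 3: staying is costly.** Suppose that $p\le1/8$, and fix an episode $t$ in a block $j\ge2$. Since $\|J_{B_t}\|\ge\varepsilon_1$, there is a sign $v$, determined by $B_t$, such that
$$\sup_{\pi}\,v\big(J_{B_t}(\pi)-J_{B_t}(\bar\pi)\big)\ge\varepsilon_1/2 .$$
With probability $1/4$ we have $\zeta_{j-1}=\zeta_j=v$, and then $X_t=v/2$. With probability at least $1/4-p\ge1/8$, this happens while $\pi_t$ is equivalent to $\bar\pi$. The episode then loses at least $\varepsilon_1/4$. By (F3),
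$$\mathbb E[Y]\ge(n-1)N\varepsilon_1/32\ge2\Gamma .$$
This completes the proof of (4).

**Step 4: summing over cycles.** Summing (4) over the $m$ cycles gives the second claim of the lemma.

For the first claim, multiply (4) by the indicator that no harm occurred before the cycle, take expectations and sum. Each indicator has expectation at least $1-\delta$. The events that the first harm occurs in a given cycle are disjoint, and all losses are nonnegative. Hence $T\mathcal L+K\Gamma\ge(1-\delta)m\Gamma$. $\square$

### Proof of Theorem 4.3

**(a)** Let $\Pi'=\{\pi:N_\pi(\varepsilon)\le N(\varepsilon)\}$. Since $\Pi$ is finite, this set contains an $\varepsilon$-optimal policy for every model. Apply Theorem 3.4 with $N=N(\varepsilon)$ and $\beta=\varepsilon$.

**(b)** By Assumption 4.2, finitely many models together distinguish all pairs of policies. A mixture of them with generic weights is a model $M^\circ$ for which $J_{M^\circ}$ is injective.

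We have $N(\varepsilon)>8\varepsilon/\rho\ge8$. So there is a model $M^0$ in which every $\varepsilon$-optimal policy $\pi$ has $N_\pi(\varepsilon)>8\varepsilon/\rho$. For each such $\pi$, choose $M$ with
$$\|J_M\|>\varepsilon,\qquad I_M(\pi)<\frac{\rho}{8\varepsilon}.$$
In particular, $\varepsilon<2$.

Mix $M$ with a small weight of $M^\circ$. Both strict inequalities persist, because $I$ is convex and at most $1$. For all but finitely many weights, the performance function becomes injective. Scaling the result gives a model $B^\pi\in\mathcal M$ with injective performance and
$$\|J_{B^\pi}\|=\varepsilon,\qquad I_{B^\pi}(\pi)<\frac{\rho}{8\varepsilon}.$$
For the policies that are not $\varepsilon$-optimal in $M^0$, put $B^\pi=(\varepsilon/2)M^\circ$.

Use the cycle with label $\xi=\bar\pi$, base model $B_t=B^{\bar\pi}$ in stage 3, and
$$L=L_0=\lceil4/\rho\rceil,\qquad L_1=0,\qquad N=\lceil\varepsilon/\rho\rceil,\qquad n=1+\lceil64L/N\rceil .$$
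The reset brings $X_t$ linearly to zero in $N$ episodes.

The drift is at most $2/L$ in training, at most $\varepsilon/N$ in the later stages, and at most $2/L+\varepsilon/(2N)$ between stages. Each of these is at most $\rho$.

Take equality as the equivalence relation and $\varepsilon_0=\varepsilon_1=\varepsilon$. Then (F1) and (F3) hold, and (F2) follows from $N\le2\varepsilon/\rho$. Since $N\le L$, a cycle has at most $70L$ episodes. Also $K\le C/\varepsilon$. Lemma 4.4 gives
$$\mathcal L\ge\frac{\varepsilon L}{T}\Big((1-\delta)\Big\lfloor\frac T{70L}\Big\rfloor-\frac C\varepsilon\Big),$$
which is at least $c(1-\delta)\varepsilon$ for the stated values of $T$. $\square$

### Proof of Theorem 5.1

**Upper bounds.** Let $\mathcal M$ be the convex hull of the MDP class. It satisfies Assumption 3.1.

Suppose that, along every trajectory, the product of the action probabilities of $\pi$ is at least $1/W$. For any $\pi'$, the importance weight $w$ of $\pi'$ relative to $\pi$ satisfies
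$$\mathbb E_{M(\pi)}[wr]=J_M(\pi'),\qquad \mathbb E_{M(\pi)}[(wr)^2]\le W .$$
These relations are linear in $M$, so they hold on the convex hull. Taking $\varphi=J_M(\pi')\,wr/W$ in (1) gives $I_M(\pi)\ge J_M(\pi')^2/W$. If $\|J_M\|>\varepsilon$, some $\pi'$ has $|J_M(\pi')|>\varepsilon/2$. Hence
$$N_\pi(\varepsilon)\le4W/\varepsilon^2 .$$

Let $\varepsilon\le1$. We obtain $\Pi'$ by modifying each of the $A^{SH}$ deterministic Markov policies.

- For (a), take a uniform action with probability $\varepsilon/H$ at each step. Then $W=(AH/\varepsilon)^H$.
- For (b), with probability $\varepsilon$ take uniform actions for the whole episode. Then $W=A^H/\varepsilon$.

In both cases, every MDP has a $2\varepsilon$-optimal policy in $\Pi'$. Theorem 3.4 applies with $\varepsilon^{H+3}=4\rho\ell(AH)^H$ in (a), and with $\varepsilon^4=4\rho\ell A^H$ in (b). If this value of $\varepsilon$ exceeds $1$, a learner that never updates satisfies the claimed bound.

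**Lower bounds: the models.** Label the actions $0,\dots,A-1$, and use two states, *on* and *off*. The episode starts on. At step $h$, action $a$ keeps it on with probability $p_h(a)$, and off is absorbing. The mean return is $y$ if the final state is on, and zero otherwise. Call this model $M(p,y)$. Then $xM(p,y)=M(p,xy)$.

For an action sequence $b$, let $q_\pi(b)$ be the product of the probabilities with which $\pi$ chooses $b_1,\dots,b_H$ along the history that stays on. Then $q_\pi$ is a probability vector. The probability of finishing on is
$$R_\pi(p)=\sum_bq_\pi(b)\prod_{h=1}^Hp_h(b_h),$$
and
$$J_{M(p,y)}(\pi)=yR_\pi(p),\qquad I_{M(p,y)}(\pi)=y^2R_\pi(p).$$
Call two policies equivalent if they have the same $q_\pi$. For inequivalent policies, $R_\pi-R_{\pi'}$ is a nonzero polynomial in $p$. Finally, let $p^b_h(a)=\mathbf 1\{a=b_h\}$, so that $R_\pi(p^b)=q_\pi(b)$.

**The label.** Put $\varepsilon=e_1/4$ in (a) and $\varepsilon=e_2/4$ in (b). In both cases $\rho\le\rho^{1/4}/4\le\varepsilon\le1/4$. Train with $M^0=M(p^{\mathbf 0},1)$, where $\mathbf 0$ is the all-zero sequence. An $\varepsilon$-optimal $\bar\pi$ has $q_{\bar\pi}(\mathbf 0)\ge1-\varepsilon$.

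In (a), draw the label $b$ uniformly from $\{1,\dots,A-1\}^H$. Let $\eta_h$ be the probability that $\bar\pi$ takes a nonzero action at step $h$ in the on state. From $\prod_h(1-\eta_h)\ge1-\varepsilon$ we get $\sum_h\eta_h\le2\varepsilon$. The arithmetic–geometric mean inequality gives
$$\mathbb E_b\,q_{\bar\pi}(b)=\prod_h\frac{\eta_h}{A-1}\le\Big(\frac{4\varepsilon}{AH}\Big)^H=:\kappa .$$

In (b), draw $b$ uniformly from the sequences other than $\mathbf 0$. Then $\mathbb E_b\,q_{\bar\pi}(b)\le2\varepsilon/A^H=:\kappa$.

In both cases the law of $b$ does not depend on $\bar\pi$, and $q_{\bar\pi}(b)\le2\kappa$ with probability at least $1/2$. The choice of $\varepsilon$ gives
$$60\,\kappa\,\varepsilon^3\le\rho .\tag{5}$$

**The cycle.** Set
$$L=L_0=L_1=\lceil8H/\rho\rceil,\qquad N=\lceil4\varepsilon/\rho\rceil\le5\varepsilon/\rho,\qquad n=1+\lceil128L/N\rceil .$$
Let $p_t$ move linearly from $p^{\mathbf 0}$ to $p^b$ in stage 2, and equal $p^b$ in stage 3. In both stages use
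$$B_t=M\big((1-\lambda)p_t+\lambda U_t,\ \varepsilon\big),$$
where the $U_t$ are independent and uniform on $[0,1]^{HA}$. The reset brings the mean return linearly to zero in $N$ episodes. It then brings the transitions linearly back to $p^{\mathbf 0}$ in $L$ episodes.

In every episode, the left side of (2) is at most $3\rho/8+CH\lambda$. So (2) holds when $\lambda$ is small enough.

Condition (F1) holds because a nonzero polynomial vanishes on a set of measure zero.

For (F2), note that the perturbation changes $R_\pi$ by at most $H\lambda$. Require $H\lambda\le\min\{\kappa,1/4\}$. In stage 3, comparing the policy that plays $b$ with one that plays another sequence gives $\|J_{B_t}\|\ge\varepsilon/2$. If $q_{\bar\pi}(b)\le2\kappa$, then (5) gives
$$I_{B_t}(\bar\pi)\le3\kappa\varepsilon^2\le\frac{\rho}{20\varepsilon}\le\frac1{4N}.$$
Thus (F2) and (F3) hold with $\varepsilon_0=\varepsilon$ and $\varepsilon_1=\varepsilon/2$.

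A cycle has at most $CL$ episodes, and $K\le CH/\varepsilon\le CH/\rho$. For the stated values of $T$, Lemma 4.4 gives $\mathcal L\ge c(1-\delta)\varepsilon$. $\square$

### Proof of Corollary 5.2

Use the preceding construction for part (a) with $A=2$. Make the step index part of the state, pay the terminal reward after $H$ transitions, and then enter an absorbing state with zero reward. This takes $2H+3$ states.

Stationary policies of this MDP correspond to Markov policies of the episodic one. All performances are multiplied by $\gamma^H$, so the harmful updates are the same. The loss is therefore at least $c(1-\delta)\gamma^H\rho^{1/(H+3)}$.

With $\omega=\sqrt{\log(1/\gamma)\log(1/\rho)}$, the choice of $H$ gives $\gamma^H\ge\gamma e^{-\omega}$ and $\rho^{1/(H+3)}\ge e^{-\omega}$. $\square$

### Proof of Theorem 5.3

Write $\Lambda=\log(1/\rho)$ and fix $\eta\in(0,1)$. We identify a model with its function $f$. The class satisfies Assumption 3.1, and $I_f(\theta,\sigma)=\mathbb E[f(a)^2]$.

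**Upper bound.** Set
$$\sigma^2=\frac{\pi^2}{2(1-\eta)\Lambda},\qquad\varepsilon=\rho^{\eta/4}.$$
Let $\Pi'$ consist of the policies with this variance and with $\lceil2\pi/\varepsilon\rceil$ equally spaced means. If $a^*$ maximizes $f$, then $f(a)\ge f(a^*)-(a-a^*)^2/2$. So we may take $\beta=(\sigma^2+\varepsilon^2)/2$.

For small $\rho$, the density of $a$ modulo $2\pi$ is everywhere at least
$$(2\pi\sigma^2)^{-1/2}e^{-\pi^2/(2\sigma^2)}\ge\rho^{1-\eta}.$$
If $\|J_f\|>\varepsilon$, then $\max|f|>\varepsilon/2$. Since $|f''|\le1$, we have $|f|\ge\varepsilon/4$ on an interval of length $\sqrt\varepsilon$ around a maximizer of $|f|$. Hence
$$\int_{-\pi}^{\pi}f(a)^2\,da\ge\varepsilon^{5/2}/16 .\tag{6}$$
Every policy in $\Pi'$ therefore has batch size at most $N=16\rho^{\eta-1}\varepsilon^{-5/2}$.

The condition $\rho N\ell\le\varepsilon$ becomes $16\ell\le\rho^{-\eta/8}$, which holds for small $\rho$. Theorem 3.4 gives
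$$\mathcal L\le\frac{\pi^2}{4(1-\eta)\Lambda}+25\rho^{\eta/4}.$$
Since $\eta$ is arbitrary, the upper bound follows.

**Lower bound.** Train with $f=\cos$, for which $J(\theta,\sigma)=e^{-\sigma^2/2}\cos\theta$. Put
$$\varepsilon_0=\frac{(1-\eta)\pi^2}{4\Lambda}.$$
Uniformly over the $\varepsilon_0$-optimal policies, $|\theta|=o(1)$ and $\sigma^2\le(2+o(1))\varepsilon_0$.

Choose $w\in(0,\pi/2)$ with $(\pi-2w)^2=(1-\eta/2)\pi^2$. Fix a smooth periodic function $g\ge0$, supported within distance $w$ of $\pi$ modulo $2\pi$, with $|g''|\le1/2$ and $\max g=g_0\in(0,1/2]$. It depends only on $\eta$. For small $\rho$, every $\varepsilon_0$-optimal policy satisfies
$$\mathbb E[g(a)^2]\le\mathbb P\big(|a-\theta|\ge\pi-2w\big)\le2\exp\Big(-\frac{(1-\eta/2)\pi^2}{2\sigma^2}\Big)\le\rho^{\frac{1-\eta/2}{1-\eta}-o(1)}=o(\rho).$$

No label is needed. In stage 3, let $B_t$ have the mean function
$$g(a)+\rho^2\big(U_t\cos a+U_t'\sin a\big),$$
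with $U_t,U_t'$ independent and uniform on $[-1,1]$. Set
$$L=N=\lceil4/\rho\rceil,\qquad L_0=\lceil N/\eta\rceil,\qquad L_1=0,\qquad n=2 .$$
The reset brings the mean function linearly to zero in $N$ episodes. For small $\rho$, all mean functions belong to the class and change by at most $\rho/2$ per episode.

The map $(\theta,\sigma)\mapsto e^{-\sigma^2/2}(\cos\theta,\sin\theta)$ is injective, so (F1) holds with equality as the equivalence relation. For an $\varepsilon_0$-optimal policy, $I_{B_t}=o(\rho)$. Also $\|J_{B_t}\|\ge g_0-4\rho^2$. So (F2) holds with $\varepsilon_1=g_0/2$ for small $\rho$. Condition (F3) holds for small $\rho$ because $\varepsilon_0\to0$.

A cycle has $L_0+5N\le(1+5\eta)L_0$ episodes. The number $K$ is a constant, and $L_0/T\to0$. Lemma 4.4 gives
$$\mathcal L\ge\frac{(1-\eta)\pi^2}{4\Lambda}\Big(\frac{1-\delta}{1+5\eta}-o(1)\Big).$$
Since $\eta$ is arbitrary, the lower bound follows.

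**Adding uniform exploration.** Suppose instead that a policy draws a uniform angle with probability $\varepsilon$, and otherwise uses $\sigma=\varepsilon$ and a mean on the grid. Then $\beta=O(\varepsilon)$, and the density of the angle is at least $\varepsilon/(2\pi)$. By (6), the batch size is at most $32\pi\varepsilon^{-7/2}$. Theorem 3.4 applies with $\varepsilon=C(\rho\ell)^{2/9}$, which proves the claim made after the theorem. $\square$

### Proof of Proposition 5.4

Arm 0 has mean zero and arm 1 has mean $y_t$. Identify the policy $\pi_t$ with the probability $q_t$ of playing arm 1. For a small absolute constant $c_0$, put
$$\varepsilon=c_0\rho^{1/4},\qquad L=\lceil1/\rho\rceil,\qquad N=\lceil\varepsilon/\rho\rceil,\qquad n=1+\lceil64L/N\rceil .$$

In each cycle, $y_t$ stays at $-1$ for $L$ episodes and then rises linearly to $-\varepsilon/2$ in $L$ episodes. For the next $n$ blocks it equals $\varepsilon X_t$, with $X_t$ as in stage 3 except that $\zeta_0=-1$. Finally it returns linearly to $-1$ in $2L$ episodes. The drift is at most $\rho$, and a cycle has at most $70L$ episodes.

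Call an update a *jump* if $q_t-q_{t-1}>2\tau/\varepsilon$. A jump loses more than $\tau$ whenever $y_t\le-\varepsilon/2$.

We verify (4) with $\Gamma=\varepsilon L$. It holds if $q_t>\varepsilon$ throughout the initial plateau, or if a jump occurs before the blocks. Otherwise, let $t_*$ be the first jump in the blocks. In every episode of the blocks before $t_*$,
$$q_t\le\varepsilon+70L\cdot\frac{2\tau}\varepsilon\le\frac{281\,\rho^{1/4}}{c_0}.$$
The base model has means $(0,\varepsilon)$, so its information is $\varepsilon^2q_t$. Choose $c_0$ small, and then $\rho$ small. Before $t_*$ we then have $\varepsilon^2q_t\le1/(4N)$ and $q_t\le1/2$.

Let $E_j$ be the event that $t_*$ falls in block $j$, and put $p=\sum_j\mathbb P(E_j)$. The likelihood-ratio bound in Step 2 of Lemma 4.4 uses only the bound on the information before $t_*$, so it applies here. A jump in block $j$ is harmful when $\zeta_{j-1}=\zeta_j=-1$. Hence $\mathbb P(E_j\cap\mathsf H)\ge\mathbb P(E_j)^2/(4e)$, and $p>1/8$ implies $\mathbb P(\mathsf H)\ge2/K$.

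If $p\le1/8$, then in each episode of a block $j\ge2$ we have $X_t=1/2$ and $q_t\le1/2$ with probability at least $1/8$. Such an episode loses at least $\varepsilon/4$, so $\mathbb E[Y]\ge(n-1)N\varepsilon/32\ge2\Gamma$.

Thus (4) holds. Step 4 of Lemma 4.4, with $K\le C/\varepsilon$ and $m\ge\lfloor T/(70L)\rfloor$, completes the proof. $\square$
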